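# Query Complexity and Algorithms for the Random Traveling Salesman Problem of Second Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Traveling Salesman Problem of Second Order (TSP2), every three consecutive vertices of a tour incur a cost. We ask how many of the roughly $n^3$ cost entries must be read to find a good tour when the entries are independent and uniform on $[0,1]$. The optimum is then of constant order. We show that any adaptive algorithm reading $Q$ entries, where $n\le Q\le n^{5/2}$, pays with high probability at least
$$\frac1e\ln\frac{n}{Q^{2/5}}-2\ln\ln n,$$
whatever its running time. For every fixed $\varepsilon>0$ and $C_\varepsilon n^2\le Q\le n^{5/2}$ we give a randomized polynomial heuristic that reads $Q$ entries and pays with high probability at most $(1/e+\varepsilon)\ln(n/Q^{2/5})+9\ln\ln n$. Finally, for every fixed $\delta>0$, reading $n^{5/2+\delta}$ entries suffices for a constant-factor approximation if the running time is unrestricted. Thus $5/2$ is the threshold exponent for constant-factor approximation of these instances. The results hold for asymmetric and symmetric costs.

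**Keywords:** Traveling Salesman Problem of Second Order, Random Instance, Query Complexity, Lower Bound, Heuristic.

**MSC 2000:** 90C27, 68Q17, 68W40

## 1 Introduction

Fitting permuted Markov models of order two to DNA binding sites requires an ordering of the positions whose quality depends on consecutive triples. From this application Fischer, Jäger, Lau and Molitor [9] derived the TSP2, now also called the Quadratic Traveling Salesman Problem [8]. They proposed seven heuristics and found them nearly optimal on biological data after local improvement, but poor on random data. For 30 vertices and uniform costs, in units of the largest possible entry, they report an optimum of about 1.1, whereas their Nearest-Neighbor Algorithm pays about 3.8. This gap grows with $n$. The optimum stays bounded, as follows from [10], while Nearest-Neighbor from a fixed start arc has expected costs $\ln n+O(1)$.

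Once their start arc is chosen, the Nearest-Neighbor, Two-Directional-Nearest-Neighbor and Cheapest-Insert Algorithms of [9] read only $O(n^2)$ entries. It is natural to ask how much better such a heuristic can be, and how many entries are needed to close the gap.

The closest earlier work concerns unweighted problems. Ferber, Krivelevich, Sudakov and Vieira [6, 7] introduced the adaptive query model for random graphs, and lower bounds in this model are known for paths [7] and cliques [5]. For Hamilton cycles the trivial lower bound is asymptotically attained: one needs to discover only $(1+o(1))n$ edges [6]. The unweighted relative of a TSP2 tour is a tight Hamilton cycle in a 3-uniform hypergraph. Such cycles exist for edge probabilities $\omega(1/n)$ [4]. They were found algorithmically in [2, 15], and in polynomial time for edge probability $C\ln^3n/n$ by Allen, Koch, Parczyk and Person [3]. We know of no earlier nontrivial query lower bound for this problem or for the TSP2.

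In this paper we determine the trade-off between entries and costs for uniform random instances. With $n^\beta$ entries, $2<\beta<5/2$, the best achievable costs are, to first order,
$$\frac{5-2\beta}{5e}\,\ln n ,$$
and polynomial time suffices to achieve them. With $O(n^2)$ entries, the costs of Nearest-Neighbor can be divided by any constant smaller than $5e$, and by no larger one. For $\beta>5/2$ constant costs are possible, although our algorithm for this case is not polynomial.

Our algorithms use the absorbing method [16], and the absorber in Section 4.2 is a variant of those in [2, 3, 15]. In [3], pairs of vertices are connected one at a time, in time $O(n^2)$ per connection. Our main algorithmic contribution is to make almost linearly many prescribed connections with $n^{5/2}$ entries in total. This resembles the square-root saving for batches of discrete logarithms [13].

Section 2 fixes the model, and Section 3 proves the lower bound. Section 4 gives the matching heuristic and Section 5 the constant-factor algorithm. Section 6 treats symmetric instances, and Section 7 lists open questions.

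## 2 Notations and Definitions

Let $|V|=n$ and $L:=\ln n$. We assume throughout that $n$ is sufficiently large. The abbreviation *whp* means with probability tending to 1.

**TSP2**

A *triple* is a sequence $(u,v,w)$ of distinct vertices. Its *middle* is $v$, and its *edges* are $\{u,v\}$ and $\{v,w\}$. The costs of a path or tour are the sum of $c(u,v,w)$ over its triples of consecutive vertices. A single vertex counts as a path.

In a *random instance* the entries $c(u,v,w)$ are independent and uniform on $[0,1]$. This is the continuous form of Asymmetric Class 1 of [9]. A sum of $k$ entries is at most $x$ with probability at most
$$x^k/k!\le (ex/k)^k. \tag{1}$$
As there are $(n-1)!$ tours, the optimum is whp at least $1/2$.

**Budget**

An algorithm has *budget* $Q$ if it reads at most $Q$ entries and outputs a tour. It may be randomized and may choose each entry depending on all earlier answers. In running times, operations on real numbers and the generation of random real numbers are unit steps. If a step of one of our algorithms fails, it outputs an arbitrary tour.

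**Copies**

We use the splitting device of Walkup [17]. Let $\lambda_1,\dots,\lambda_k$ be positive constants with sum 1. The variable $-\ln(1-c)\ge c$ is standard exponential, so it is distributed as $\min_i c_i/\lambda_i$ for independent standard exponential variables $c_i$. On reading an entry, an algorithm can sample the $c_i$ conditionally on this minimum.

It thereby obtains independent cost functions $c_1,\dots,c_k$ with standard exponential entries and $c\le c_i/\lambda_i$. We call $c_i$ a *copy* with *share* $\lambda_i$. Copies are extended to all of $V^3$ by further independent random numbers. A copy is *fresh* if it is independent of everything done so far.

Jointly for all $j$, the $j$-th smallest of $u$ independent standard exponential variables equals
$$\sum_{i=1}^{j}\frac{\xi_i}{u-i+1}, \tag{2}$$
where the $\xi_i$ are independent and standard exponential.

**Draws**

For a pair $(x,y)$ and a set $X$, the *right list* consists of the entries of a copy at $(x,y,z)$, $z\in X$. The *left list* consists of those at $(z,x,y)$, $z\in X$.

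A *draw* from a list returns a vertex $z\in X$ as follows. Suppose earlier draws from this list returned $k$ different vertices. With probability $k/|X|$ we return one of them uniformly at random. Otherwise we return the cheapest vertex not yet returned. A draw reads at most $|X|$ entries.

The order of a list is a uniform permutation, independent of its sorted values. Hence, if the lists in use are pairwise disjoint and are selected only according to earlier draws, the following hold.

- Each draw is uniform on its set $X$, given all earlier draws.
- The draws are independent of the sorted values of the lists.
- If a list is drawn from at most $\kappa$ times, each returned entry is at most its $\kappa$-th smallest value.

## 3 Constant Costs Need Almost $n^{5/2}$ Entries

Consider an algorithm with budget $Q$, where $n\le Q\le n^{5/2}$, and put $m:=Q^{2/5}$. By conditioning on its random numbers we may take it to be deterministic. We may also assume that it reads no entry twice and finally reads all triples of its output $T$. It then makes at most $2m^{5/2}$ reads. *Time $t$* is the moment after $t$ reads. Given the history up to time $t$, the unread entries are independent and uniform.

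A triple is *cheap* if it costs at most $1/m$. An edge is *active* once it belongs to a cheap triple that has been read. A cheap triple is *closing* if both its edges were active immediately before it was read.

**Idea:** Few vertices are middles of closing triples. Apart from these, the cheap triples found form a forest, in which a path is determined by its ends. So at any time there are few candidates for the part of $T$ already read. This permits a union bound, which shows that a step taken while $j$ vertices remain costs about $1/(ej)$ or more on average.

**Lemma 3.1.** *With probability at least $1-2e^{-m/2}$, at most $48m$ vertices are middles of closing triples.*

*Proof.* We use the Chernoff bound: a binomial variable with mean at most $\mu$ exceeds $2\mu$ with probability at most $e^{-\mu/3}$. Each read is cheap with conditional probability $1/m$. So, except with probability $e^{-m/2}$, at most $4m^{3/2}$ cheap triples are read. The final degrees in the graph of active edges then satisfy $\sum_v\deg v\le16m^{3/2}$. In particular at most $16m$ vertices have degree larger than $\sqrt m$.

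Call a read *risky* if, just before it, both edges are active and the middle has degree at most $\sqrt m$. Looking at the last risky read with middle $v$, we see that there are at most $\min(\sqrt m,\deg v)^2\le\sqrt m\,\deg v$ such reads. So there are at most $16m^2$ risky reads in total.

Whether a read is risky is known before its answer. Hence, except with probability $e^{-m/2}$, at most $32m$ of the first $\lfloor16m^2\rfloor$ risky reads are cheap. Every closing triple is either a cheap risky read or has a middle of final degree larger than $\sqrt m$. □

Let $F_t$ be the graph whose nodes are the 2-element subsets of $V$, and in which each cheap non-closing triple read by time $t$ joins its two edges. When such a triple is added, one of these two nodes is still isolated. Thus $F_t$ is a forest.

Put $s:=\lceil2mL\rceil$. Let $\mathcal S_t$ be the family of all sets of triples that are unions of at most $s$ paths of $F_t$ and at most $s$ further triples. This family is determined at time $t$, and
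$$|\mathcal S_t|\le (n^4)^s(n^3)^s=n^{7s}. \tag{3}$$
Let $T_t$ be the set of triples of $T$ read by time $t$. An *interval* is the set of consecutive triples of a vertex sequence.

**Lemma 3.2.** *Suppose that $c(T)\le L$ and that the event of Lemma 3.1 occurs. Then for all $t<t'$ we have $T_t\in\mathcal S_t$, and $T_{t'}\setminus T_t$ is a disjoint union of at most $3s$ intervals.*

*Proof.* Call a triple of $T$ *exceptional* if it is closing or not cheap. The triples of $T$ have different middles, so at most $48m+mL\le s$ are exceptional. At least one is exceptional, since otherwise $T$ would give a cycle in the forest. The remaining triples therefore form at most $s$ runs along $T$.

No triple of a run is read after two neighbors in that run, because it would be closing. So along a run the reading times first decrease and then increase, where either part may be empty. The triples of a run read by time $t$ thus form an interval, which is a path in $F_t$. Between times $t$ and $t'$ this interval grows only at its two ends. Adding the exceptional triples gives both claims. □

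Put $\Delta:=\lceil20sL^2\rceil\le41mL^3$, and assume for now that $\Delta\le n/2$. For $S\in\mathcal S_t$, let $U(S)$ be the set of vertices that are not middles of triples in $S$. A *continuation* of $(t,S)$ is a set of $\Delta$ triples that are unread at time $t$, have their middles in $U(S)$, and form a disjoint union of at most $3s$ intervals.

**Lemma 3.3.** *With probability at least $1-e^{-m/2}$, for all $t$ and all $S\in\mathcal S_t$, every continuation of $(t,S)$ costs at least*
$$\Bigl(1-\frac1L\Bigr)\frac{\Delta}{e\,|U(S)|}.$$

*Proof.* Condition on the history up to time $t$, fix $S$, and let $j=|U(S)|$. A continuation is described by the sequence of its $\Delta$ middles together with the length, first vertex and last vertex of each of $3s$ possibly empty intervals. So there are at most $j^\Delta n^{9s}$ continuations.

By (1), each of them violates the bound with probability at most $j^{-\Delta}e^{-\Delta/L}\le j^{-\Delta}n^{-20s}$. There are at most $n^3$ values of $t$. By (3), the total probability is at most $n^{3+7s+9s-20s}\le e^{-m/2}$. □

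**Theorem 3.4.** *Let $n\le Q\le n^{5/2}$ and $m=Q^{2/5}$. On a random instance, every algorithm with budget $Q$ outputs, with probability at least $1-3e^{-m/2}$, a tour $T$ with*
$$c(T)\ \ge\ \frac1e\ln\frac{n}{Q^{2/5}}-2\ln\ln n .$$

*Proof.* If $\Delta>n/2$, the right-hand side is negative, and if $c(T)>L$, there is nothing to prove. Otherwise assume the events of Lemmas 3.1 and 3.3.

Sort the triples of $T$ by reading time and cut them into groups of size $\Delta$, numbered $i=0,\dots,\lfloor n/\Delta\rfloor-1$. Ignore the remainder. Let $t$ be the time at which group $i-1$ is completed, with $t=0$ for $i=0$. By Lemma 3.2, group $i$ is a continuation of $(t,T_t)$, and $|U(T_t)|=n-i\Delta$. Hence
$$c(T)\ge\frac{1-1/L}{e}\sum_i\frac{\Delta}{n-i\Delta}\ge\frac{1-1/L}{e}\ln\frac{n}{2\Delta}\ge\frac1e\ln\frac{n}{82mL^3}-1 .$$
The claim follows because $3/e<2$. □

**Corollary 3.5.** *The bound of Theorem 3.4 holds whp even if the algorithm receives $\lfloor m/2\rfloor$ free bits that depend arbitrarily on the instance. In particular, budget $O(n^2)$ together with any rule for choosing a start arc yields whp costs at least $(1/(5e)-o(1))\ln n$.*

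*Proof.* Apply Theorem 3.4 to each value of the free bits, and note that $2^{m/2}\cdot3e^{-m/2}\to0$. A start arc takes $O(\ln n)$ bits. □

This covers the three heuristics of [9] named in the introduction. In each of them only $O(n)$ arcs ever belong to the partial solution, and each entry read consists of such an arc and one further vertex.

## 4 A Matching Heuristic

The heuristic first sets aside a flexible path. It then covers most other vertices by Nearest-Neighbor with look-ahead, and uses the flexibility to include the rest.

### 4.1 Linking Algorithm

A *domino* is an ordered pair of distinct vertices. For dominoes $D=(x,y)$ and $D'=(x',y')$, the *joint* $D\to D'$ consists of the triples $(x,y,x')$ and $(y,x',y')$. Put $h:=\lceil\log_2n\rceil$ and $\ell:=4h^2$.

A *pattern* is a sequence of $\ell$ arrows. A *chain* from $D$ to $D'$ is a sequence of dominoes $D=G_0,G_1,\dots,G_\ell=D'$ with joints $G_{i-1}\to G_i$ or $G_{i-1}\leftarrow G_i$, as the pattern prescribes. If all arrows point forward, the chain is an ordinary path.

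Given $D=(x,y)$, two draws produce a uniform domino $D'=(x',y')\in X\times Y$ together with a joint in either direction.

- For $D\to D'$, draw $x'$ from the right list of $(x,y)$ and then $y'$ from the right list of $(y,x')$.
- For $D\leftarrow D'$, draw $y'$ from the left list of $(x,y)$ and then $x'$ from the left list of $(y',x)$.

**Lemma 4.1.** *Let a pattern, a fresh copy and a set $U$ of $u\ge\sqrt n$ vertices be given. Let $(D_j,D'_j)$, $j=1,\dots,t$, be pairs of dominoes outside $U$, where $t\le u/L^9$, the $D_j$ are pairwise disjoint, and the $D'_j$ are pairwise disjoint. A randomized polynomial algorithm reads at most $u^{5/2}$ entries and finds whp a chain from $D_j$ to $D'_j$ for every $j$. The inner vertices of these chains are all distinct and lie in $U$, and their triples have total costs $o(1)$ in the copy.*

*Proof.* We work in $\lceil2L\rceil$ rounds. Put
$$w:=\Bigl\lfloor \frac{u}{2\ell\lceil2L\rceil}\Bigr\rfloor,\qquad K:=\lceil L\sqrt w\,\rceil,\qquad s:=2h .$$
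Then $w=\Theta(u/L^3)$ and $t\le w$. Each round has its own disjoint sets $X_i,Y_i\subset U$ of size $w$, for $0<i<\ell$. We call $X_i\times Y_i$ *layer $i$*. Fix a rooted tree with at most two children per node and with $K$ leaves, all at depth $h$.

*One round.* Let $H_0$ and $H_s$ consist of the dominoes $D_j$ and $D'_j$, respectively, of the pairs not yet linked. They serve as layers $0$ and $\ell$. For $0<i<s$, let $H_i$ consist of $w$ nodes, each carrying an independent uniform domino of layer $2hi$. The members of the sets $H_i$ are called *hubs*.

In *stage* $i=1,\dots,s$ we grow the fixed tree from every hub of $H_{i-1}$ through the next $h$ layers, and from every hub of $H_i$ through the preceding $h$ layers. The domino of a child is drawn from that of its parent, with the joint prescribed by the pattern. All leaves of the stage lie in layer $2hi-h$.

Between two consecutive layers all draws go in the same direction. The first of the two draws for a child uses triples with two vertices in the parent's layer. The second uses triples with two vertices in the child's layer. Thus all lists are disjoint, and the dominoes of all nodes in inner layers are independent and uniform in their layers.

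*Entries and costs.* A round has at most $2\ell wK$ nodes. So all rounds together read $O(L\cdot\ell wK\cdot w)=O(L^4w^{5/2})\le u^{5/2}$ entries.

A list used for a child of a hub in $H_0\cup H_s$ is drawn from at most twice. For the other lists, fix a layer and consider first children and second children separately, and likewise their first and second draws. In each case the pairs naming the lists are at most $wK\le w^2$ independent uniform samples from $w^2$ values. A given value occurs at least $L$ times with probability at most $1/\lceil L\rceil!=n^{-\omega(1)}$.

So whp no list is drawn from more than $2L$ times. By (2), whp all drawn entries are then at most $L^2/w$. Any $t$ chains made of such entries cost at most $2\ell tL^2/w=o(1)$.

*Routes.* A *route* for pair $j$ consists of hubs $x_0=D_j,x_1,\dots,x_s=D'_j$ with $x_i\in H_i$ and, in each stage $i$, a leaf of the tree of $x_{i-1}$ and a leaf of the tree of $x_i$. It is *open* if in every stage the two leaves carry the same domino. An open route yields a chain. Let $Z_j$ be the number of open routes for pair $j$. With $q:=K^2/w^2$ we have
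$$\mu:=\mathbb EZ_j=w^{s-1}q^s,\qquad qw\ge L^2 .$$

Coincidences of different pairs of leaves are pairwise independent, and different stages are independent. For hub sequences $x,x'$, let $I(x,x')$ be the set of stages in which they agree at both ends. The expected number of pairs of open routes along $x$ and $x'$ is at most
$$q^{2s}\,(1+1/q)^{|I(x,x')|}=q^{2s}\sum_{I\subseteq I(x,x')}q^{-|I|}. \tag{4}$$

We average (4) over the inner hubs, which agree independently with probability $1/w$ at each position. A proper subset $I$ of the stages touches at least $|I|$ inner positions, and the full set touches $s-1$. Therefore
$$\frac{\mathbb EZ_j^2}{\mu^2}\le\Bigl(1+\frac1{qw}\Bigr)^s+\frac{w}{(qw)^s}=1+o(1).$$
By Chebyshev's inequality, $Z_j\ge\mu/2$ with probability $1-o(1)$.

Now let $j\ne j'$. Then $I$ contains neither the first nor the last stage, so a nonempty $I$ touches at least $|I|+1$ inner positions. Summing over the position of a common hub, the expected number of pairs of open routes for $j$ and $j'$ with a common hub is at most
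$$\mu^2\,\frac sw\Bigl(1+\frac1{qw}\Bigr)^s\le \frac{2s\mu^2}{w}.$$
Routes without a common hub use disjoint sets of nodes. Given that both are open, their inner dominoes are independent and uniform, so they share an inner vertex with probability at most $2\ell/w$. In total, the expected number of pairs of open routes for $j$ and $j'$ that share an inner vertex is at most $3\ell\mu^2/w$.

*Selection.* For each $j$ with $Z_j\ge\mu/2$, choose an open route uniformly and independently. This takes polynomial time, because open routes are paths in a layered multigraph on the hubs and can be counted layer by layer. Accept a chosen route if it shares no inner vertex with another chosen route.

Given the earlier rounds, pair $j$ remains unlinked with probability at most $o(1)+12t\ell/w<1/2$. Hence some pair remains after all rounds with probability at most $n2^{-2L}=o(1)$. □

### 4.2 Completion Algorithm

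**Lemma 4.2.** *Let $n^{3/4}\le m\le n$. A randomized polynomial algorithm, using four copies with constant shares and at most $m^{5/2}$ entries, achieves the following whp. First it selects a set $W$ of $o(m)$ vertices. Then it receives a partition of $V\setminus W$ into at most $m/L^{22}$ paths, which must be independent of the fourth copy. It outputs a tour that contains these paths and whose other triples have total costs at most 2.*

*Proof.* Choose disjoint sets $R,U_0,U_1,U_2$ with $|R|=\lfloor m/L^{12}\rfloor$ and $|U_i|=\lfloor m/4\rfloor$. Put $k:=\ell/2$, which is even. Each of the following steps has its own copy.

*Step 1.* For each $v\in R$ we choose six unused vertices of $U_0$. Take $x_2$ arbitrarily. Then choose $x_3,x_4,x_1,x_5,x_6$, in this order, to minimize the entries at
$$(x_2,v,x_3),\quad(v,x_3,x_4),\quad(x_1,x_2,v),\quad(x_1,x_2,x_5),\quad(x_2,x_5,x_6),$$
respectively. Each minimum is taken over at least $m/5$ unread entries. The expected total is at most $25|R|/m$, so the total is whp $o(1)$. Put
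$$A_0:=(x_1,x_2),\qquad B_0:=(x_5,x_6),\qquad B_k:=(x_3,x_4).$$
We have obtained the joint $A_0\to B_0$ and the path $A_0,v,B_k$.

*Step 2.* Apply Lemma 4.1 in $U_1$ with the alternating pattern. For each $v$ it gives a chain
$$B_0\leftarrow A_1\to B_1\leftarrow A_2\to\cdots\leftarrow A_k\to B_k .$$

*Step 3.* Order $R$, and take indices modulo $k+1$. Apply Lemma 4.1 in $U_2$ with the forward pattern. For each $v$ and $1\le i\le k$, link $B_i$ to $A_{i+2}$. Also link the domino $B_0$ of each $v$ but the last to the domino $A_2$ of the next vertex of $R$. These are $O(m/L^{10})$ pairs, as the lemma permits.

For each $v$ there are now two paths from $A_2$ to $B_0$, where $\rightsquigarrow$ denotes a link from Step 3:
$$A_2\to B_2\rightsquigarrow A_4\to B_4\rightsquigarrow\cdots\rightsquigarrow A_0\to B_0,$$
$$A_2\to B_1\rightsquigarrow A_3\to B_2\rightsquigarrow\cdots\rightsquigarrow A_0,v,B_k\rightsquigarrow A_1\to B_0 .$$
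The first visits all indices because $k+1$ is odd. So the two paths have the same vertices, except that only the second contains $v$.

Let $W$ consist of $R$ and all vertices used so far. Then $|W|=O(|R|\ell^2)=o(m)$. For every $R'\subseteq R$ we can write down a path $P(R')$ with vertex set $W\setminus R'$ and costs $o(1)$. Its first and last dominoes do not depend on $R'$.

*Step 4.* Pair the single vertices of the given partition into dominoes. If one is left over, append it to $P(R')$, at costs at most 1. Arrange the resulting paths and $P(R')$ cyclically. Apply Lemma 4.1 in $R$ with the forward pattern to link the last domino of each path to the first domino of the next. This is possible because $m/L^{22}+1\le|R|/L^9$, and it does not require knowing $R'$. Finally let $R'$ be the set of vertices of $R$ used by these links.

The result is a tour with additional costs at most $1+o(1)$. The four steps read at most $m^2+2(m/4)^{5/2}+|R|^{5/2}\le m^{5/2}$ entries. □

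### 4.3 Look-Ahead Nearest-Neighbor Algorithm

Bounded look-ahead in trees with random costs goes back to Karp and Pearl [12]. We need the following result.

Consider the infinite rooted tree in which the arc from a node to its $j$-th child has length $\xi_1+\dots+\xi_j$, with independent standard exponential variables $\xi_i$ for each node. Let $M_a$ be the least distance from the root to depth $a$. Addario-Berry and Ford [1, Theorems 1.1 and 1.2] proved that
$$\mathbb EM_a=\frac ae+\frac3{2e}\ln a+O(1).$$
Let $M_{a,b}$ be the same minimum when each node keeps only its first $b$ children. It decreases to $M_a$ as $b\to\infty$, and $M_{a,1}$ is a sum of $a$ exponential variables. So for each $\eta>0$ there are constants $a,b$ with
$$\mathbb EM_{a,b}\le(1/e+\eta/2)\,a,\qquad \mathbb EM_{a,b}^2<\infty. \tag{5}$$

Let $V'\subseteq V$ and $n^{3/4}\le m'\le n$. A vertex of $V'$ is *free* if it is not on the current path and has occurred in fewer than $\sqrt n$ completed search trees.

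**Pseudo-Code of the Look-Ahead Algorithm**

1. Start the path with an arbitrary domino in $V'$.
2. **WHILE** there are at least $m'/2$ free vertices, repeat lines 3–5.
3. Grow a search tree of depth $a$, rooted at the last vertex of the path.
4. To expand a vertex $y$ with predecessor $x$, read $(x,y,z)$ for all free $z$ that are not in the current tree and have not shared an earlier tree with $y$. The $b$ cheapest become the children of $y$.
5. Append the cheapest root-to-leaf path.
6. Output the path, and all other vertices of $V'$ as single vertices.

**Lemma 4.3.** *Let $0<\eta\le1/2$ be fixed, and choose $a,b$ as in (5). On a fresh copy the algorithm reads $O(n^2)$ entries and partitions $V'$ into at most $m'$ paths. Their costs in the copy are whp at most $(1/e+\eta)\ln(n/m')+1$.*

*Proof.* There are at most $n$ trees, each of constant size. This bounds the number of reads. It also shows that only $O(\sqrt n)$ vertices occur in $\sqrt n$ or more trees, which bounds the number of paths.

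By line 4, each pair of a parent and a child is created at most once. It is expanded at most once, either in its own tree or at the root of the next tree. So every expansion reads only new entries.

Let $f_i\ge m'/2$ be the number of free vertices at the start of iteration $i$. Line 4 excludes only $O(\sqrt n)=o(f_i)$ of them. By (2), iteration $i$ costs at most $(1+o(1))M^{(i)}/f_i$, where $M^{(i)}$ is distributed as $M_{a,b}$ and is independent of the earlier iterations. Since $f_{i+1}\le f_i-a$,
$$\sum_i\frac1{f_i}\le\frac1a\ln\frac{2n}{m'}+\frac2{m'},\qquad\sum_i\frac1{f_i^2}=O(1/m').$$
The martingale $\sum_i(M^{(i)}-\mathbb EM_{a,b})/f_i$ therefore has variance $o(1)$, and the claim follows from (5). □

**Theorem 4.4.** *For every $\varepsilon>0$ there is a constant $C_\varepsilon$ with the following property. For $C_\varepsilon n^2\le Q\le n^{5/2}$, a randomized polynomial algorithm with budget $Q$ outputs on a random instance whp a tour $T$ with*
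$$c(T)\le\Bigl(\frac1e+\varepsilon\Bigr)\ln\frac n{Q^{2/5}}+9\ln\ln n .$$

*Proof.* Put $m:=(Q/2)^{2/5}$ and $m':=m/L^{22}\ge n^{3/4}$, and let $\eta>0$ be a small constant. Run the algorithm of Lemma 4.2 on four copies with share $\eta/4$ each. Obtain the partition of $V\setminus W$ from Lemma 4.3, using a copy with share $1-\eta$. For large $C_\varepsilon$, each of the two parts reads at most $Q/2$ entries. Whp
$$c(T)\le\frac{1/e+\eta}{1-\eta}\Bigl(\ln\frac n{Q^{2/5}}+22\ln L\Bigr)+O(1).$$
Since $22/e<9$, a sufficiently small $\eta$ gives the claim. □

## 5 Constant Costs with $n^{5/2+\delta}$ Entries

By Lemma 4.2 with $m=n$, it suffices to cover $V\setminus W$ by $n/L^{22}$ paths at constant costs. We now allow exhaustive search among the entries that have been read.

Fix $0<\delta\le1/4$ and an integer $d\ge3e^4$ with $\ln d/(\ln d-4)<1+\delta$. Let $a$ be the least integer with
$$(d/e^4)^{2a}\ge nL^3, \tag{6}$$
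and put $k:=2a+2$. Then $k=\Theta(L)$ and $d^a\le n^{1/2+\delta/2}$. A *state of size $g$* consists of $g$ disjoint paths, each with at least two vertices, and a pool $U$ of $u=gk$ further vertices.

**Idea:** We grow a tree from both ends of every path and join paths whose trees meet. A second moment estimate shows that using up the pool exactly is not too unlikely. Concentration then shows that nearly the whole pool can be used whp. This combination of the two tools is due to Frieze [11].

**Lemma 5.1.** *Let a state of size $g$ with $u\ge n/L^{23}$ and two fresh copies be given. Reading $O(n^{5/2+\delta/2})$ entries, one can whp join its paths through pool vertices so that a state of size at most $3g/\sqrt k$ remains. The added triples have total costs $O(1)$ in the copies.*

*Proof.* From the last domino of each path, grow a complete $d$-ary tree of height $a$, and continue each leaf by a tail of two more nodes. Label each new node by a vertex of $U$, drawn from the right list of the two preceding vertices in the first copy. In the same way, grow a backward tree from the first domino of each path, using left lists in the second copy. All labels are independent and uniform on $U$. There are $O(gd^a)$ nodes, which gives the bound on the reads.

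A *branch* runs from a root to the end of a tail. A *couple* consists of a forward branch of a path $P$ and a backward branch of a path $P'$. Let their labels be $x_1,\dots,x_a,y_1,y_2$ and $x'_1,\dots,x'_a,y'_1,y'_2$. The couple is a *link* if $(y_1,y_2)=(y'_2,y'_1)$ and the $k$ vertices
$$x_1,\dots,x_a,y_1,y_2,x'_a,\dots,x'_1$$
are distinct. In that case these vertices join $P$ to $P'$ using drawn triples only.

Let $\nu$ be the largest number of vertex-disjoint links that use each tree at most once and create no cycle. Choose such a family, looking only at the labels. It leaves a state of size $g-\nu$.

*Second moment.* A *scheme* consists of a cyclic order of the paths and one branch in each of the $2g$ trees. It thus specifies $g$ couples. It is *valid* if these are vertex-disjoint links. Let $Z$ count the valid schemes. If $Z>0$, then $\nu=g-1$. A scheme involves $u+2g$ labels and is valid with probability
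$$p:=u!/u^{u+2g}.$$

Fix a scheme $\sigma$ together with valid labels for it, and let $\sigma'$ be another scheme. Let $j$ be the number of common couples. For a tree $\tau$, let $Y_\tau\le a$ be the number of common non-root nodes of the two branches, not counting tails. Put $Y:=\sum_\tau Y_\tau$.

If a couple of $\sigma'$ consists of branches from two different couples of $\sigma$, it is not a link. Otherwise the labels of $\sigma$ fix some number $i\le2Y$ of the $u$ vertices to be inserted by $\sigma'$, and the two schemes share $i+2j$ labels. So $\sigma'$ is valid with conditional probability at most
$$\frac{(u-i)!}{u^{u+2g-i-2j}}\le p\,u^{2j}e^{i^2/u}\le p\,u^{2j}\bigl(e^{g/k}+e^{4Y-g}\bigr). \tag{7}$$
The first inequality uses
$$\ln\frac{u^i(u-i)!}{u!}\le-u\int_0^{i/u}\ln(1-y)\,dy\le \frac{i^2}{u}.$$
For the second, $i\le g$ gives $i^2/u\le g/k$, while $i>g$ gives $i^2/u\le i\le2i-g$.

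Now choose $\sigma'$ uniformly, and let $\theta\in\{0,4\}$. The variables $Y_\tau$ are independent of each other and of the cyclic order, and $\Pr(Y_\tau\ge y)=d^{-y}$ for $0\le y\le a$. Thus $\varphi_\theta:=\mathbb Ee^{\theta Y_\tau}$ satisfies $\varphi_0=1$ and $1\le\varphi_4\le3/2$.

Bound $u^{2j}$ by the sum of $u^{2|J|}$ over all sets $J$ of common couples. A uniform cyclic order contains $|J|$ prescribed successions with probability at most $g(e/g)^{|J|}$. By (6), the $2|J|$ trees involved in $J$ contribute a factor $(e^\theta/d)^{2a|J|}\le(nL^3)^{-|J|}$. Every other tree contributes $\varphi_\theta$. Hence
$$\mathbb E\bigl[u^{2j}e^{\theta Y}\bigr]\le g\,\varphi_\theta^{2g}\Bigl(1+\frac{eu^2}{gnL^3}\Bigr)^g\le g\,\varphi_\theta^{2g}e^{g/k},$$
where we used $u^2/g\le nk$ and $k=O(L)$. Since $(3/2)^2<e$, averaging (7) gives
$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}\le g\,e^{g/k}\bigl(e^{g/k}+1\bigr)\le e^{3g/k}.$$
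By the Cauchy–Schwarz inequality, $\Pr(\nu=g-1)\ge e^{-3g/k}$.

*Concentration.* The $2g$ trees are labeled independently, and relabeling one of them changes $\nu$ by at most 1. By the bounded differences inequality [14], each of the events $\nu\ge\mathbb E\nu+x$ and $\nu\le\mathbb E\nu-x$ has probability at most $e^{-x^2/g}$. The first bound forces $\mathbb E\nu\ge g-1-g\sqrt{3/k}$. The second, with $x=g/\sqrt k$, then gives whp $g-\nu\le3g/\sqrt k$.

*Costs.* The list used for the children of a root or of a node at depth one is named by a pair that contains a vertex of the corresponding path. It is drawn from at most $d^2$ times.

For a deeper node, the list is named by its own label and that of its parent. Within each copy, divide these nodes into $2d$ classes by the parity of their depth and their position among their siblings. In each class the pairs are at most $n^{7/4}$ independent uniform elements of $U^2$. Some pair occurs nine times in a class with probability at most $u^2(n^{7/4}/u^2)^9=o(1)$. So whp every list is drawn from at most $\kappa:=16d^2$ times.

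Condition on the labels. The chosen links have at most $g(k+2)\le2u$ triples. These belong to different lists, since the joined paths repeat no arc. Each is bounded by the $\kappa$-th smallest value of its list. By (2), these values are independent, with mean at most $2\kappa/u$ and variance $O(u^{-2})$. Their sum is whp at most $4\kappa+1$. □

**Theorem 5.2.** *For every $\delta>0$ there are a constant $C$ and a randomized algorithm with budget $n^{5/2+\delta}$, of unrestricted running time, that outputs on a random instance whp a tour of costs at most $C$.*

*Proof.* We may assume $\delta\le1/4$. Use 98 copies with equal shares, and select $W$ by Lemma 4.2 with $m=n$. After setting aside fewer than $k+2$ vertices, divide $V\setminus W$ into $g$ dominoes and a pool of $gk$ vertices.

Apply Lemma 5.1 as long as the pool has at least $n/L^{23}$ vertices. Each application multiplies its size by $O(L^{-1/2})$, so 47 applications suffice. The remaining paths, pool vertices and vertices set aside form a partition into at most $n/L^{22}$ paths, of total costs $O(1)$. Lemma 4.2 completes the tour. In all we read $O(n^{5/2+\delta/2})$ entries. □

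**Corollary 5.3.** *Fix $0<\delta<1$. On random instances, budget $n^{5/2+\delta}$ suffices whp for a constant approximation ratio. Every algorithm with budget $n^{5/2-\delta}$ has whp ratio $\Omega(\ln n)$.*

*Proof.* The optimum lies whp between $1/2$ and a constant, by (1) and Theorem 5.2. Now apply Theorems 5.2 and 3.4. □

## 6 Customization for Symmetric Instances

In a *symmetric random instance* we have $c(u,v,w)=c(w,v,u)$, and the entries are otherwise independent and uniform. This is the continuous form of Symmetric Class 1 of [9].

**Theorem 6.1.** *Theorems 3.4, 4.4 and 5.2 and Corollaries 3.5 and 5.3 also hold for symmetric random instances.*

*Proof.* For the lower bounds, identify each triple with its reverse. The middle and the two edges remain well defined, and the triples of a tour remain different. All counts in Section 3 are still upper bounds, so the proofs are unchanged.

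For the algorithms, first split the instance into symmetric copies. Such a copy can be represented as $2\min\{c'(u,v,w),c'(w,v,u)\}$, where $c'$ is an asymmetric copy. Running Lemmas 4.2 and 5.1 on the copies $c'$ only doubles the $o(1)$ and $O(1)$ costs of the triples they select.

We run the Look-Ahead Algorithm on the symmetric copy itself. An entry $(x,y,z)$ could have been read before in reverse only while expanding $y$ with predecessor $z$. Then $z$ lies on the path or has been in a common tree with $y$, so line 4 excludes it. Hence Lemma 4.3 remains valid. □

## 7 Summary and Future Research

For uniform random TSP2 instances and budgets $n^\beta$ with $2<\beta<5/2$, we have determined the best achievable costs to first order and attained them in polynomial time. The exponent $5/2$ separates logarithmic from constant approximation ratios. These results are asymptotic, and we make no claim about the instance sizes tested in [9]. The lower bound also says nothing about heuristics that make essential use of all entries, such as the Assignment-Patching Algorithm of [9].

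Three questions remain. First, Theorems 3.4 and 4.4 leave a gap of order $\ln\ln n$ when $Q$ is within a polylogarithmic factor of $n^{5/2}$. Second, we do not know whether constant costs can be reached in polynomial time with any budget. Third, for the problem of order $k\ge3$ proposed in [9], a birthday estimate suggests the threshold exponent $(k+3)/2$. We have not proved this.
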